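# Decentralized adaptive design in regression and control

Claude

*Autonomous unpublished manuscript*

(stochastic approximation/uncoupled learning/signaling through the plant/logarithmic cost/efficient estimation)

**ABSTRACT** Each of $d$ operators sets one coordinate of $x$ and sees only the matching coordinate of $y=M(x)+\epsilon$. They share a clock and random numbers, but no data, and they seek a zero $\theta$ of $M$ at small cost $\sum_1^n|M(x_i)|^2$. The errors are independent and identically distributed, with a finite moment of order above 2 and variances at most a known $\sigma^2$. For linear $M$ with any known nonsingular matrix we construct a design whose cost is asymptotically at most $K\sigma^2d^2\log d\,\log(d\kappa)\log n$, where $\kappa$ is a condition number and $K$ is absolute. A single design attains the same bound for every unknown $C^1$ function on the unit cube that has a nondegenerate interior zero and a strongly connected dependence graph. No monotonicity is needed. For linear $M$, independent normal error coordinates, and almost every $\theta$, we prove two converses. For some orthogonal matrices every design costs at least $\sigma^2d^2\log n$ asymptotically, against $\sigma^2d\log n$ with pooled data. And unless the matrix is diagonal, a cost of order $\log n$ is incompatible with mean square efficient estimation of $\theta$.

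---

Consider the vector regression model

$$y_i=M(x_i)+\epsilon_i\qquad(i=1,2,\dots),\tag*{[1]}$$

where $x_i,y_i\in R^d$ and $d\ge2$. The $\epsilon_i$ are independent and identically distributed, with mean 0 and a finite moment of some order above 2. Each coordinate of $\epsilon_i$ has variance at most $\sigma^2$, a known constant. Superscripts $j,k,l$ denote coordinates, $e_k$ is the $k$th unit vector, bars denote averages over time, and $\|\cdot\|$ is the operator norm. The levels are to be steered to a zero $\theta$ of $M$, and the cost of the first $n$ stages is

$$C_n=\sum_1^n|M(x_i)|^2 .$$

Suppose first that $M(x)=B(x-\theta)$ with $B$ known and nonsingular, and that the errors have covariance $\sigma^2I$. A statistician who sees all the data can use the design of Lai and Robbins (1, 2),

$$x_{n+1}=\bar x_n-B^{-1}\bar y_n=\theta-B^{-1}\bar\epsilon_n .\tag*{[2]}$$

They showed that, for independent and identically distributed real errors with mean 0 and variance $\sigma^2$,

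$$\sum_1^n\bar\epsilon_i^{\,2}\sim\sigma^2\log n\quad\text{with probability 1}.\tag*{[3]}$$

Design 2 therefore estimates $\theta$ as well as least squares does, at cost $C_n\sim d\sigma^2\log n$. In this sense there is no conflict between estimation and control. Lai and Robbins extended this conclusion to nonlinear $M$ with unknown slope when $d=1$, and Wei (3) treated several dimensions.

In many applications nobody sees all the data. A firm sets its own price and observes its own marginal profit. A local controller turns one valve and reads one gauge. Yet each response depends on all the levels. Call a design *decentralized* if $x_n^j$ is a function only of $y_1^j,\dots,y_{n-1}^j$ and of a common list of random numbers drawn in advance, independently of the errors. The operators may agree on their rules beforehand, but they have no channel other than 1. Can they still reach $\theta$ at logarithmic cost, with what constant, and can they estimate it efficiently while doing so?

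The usual decentralized method is for each operator to run a Robbins-Monro recursion (4). Its standard theory requires a positively stable Jacobian. Averaging then gives efficient estimates (5), but with the customary step sizes the cost grows like a power of $n$. Results on learning in games with noisy gradients, and on stochastic root finding, likewise rest on monotonicity or related conditions (6–8). Without such conditions, broad classes of adjustment rules fail (9, 10). Random search can locate equilibria of finite games (11), and a known linear system without fixed modes has decentralized stabilizing compensators (12), but these results do not determine the size of the cost.

Our designs let the operators signal to one another through the plant. This idea is familiar in control (13), games (14), and multiplayer bandits (15). The difficulty here is that signals are charged to $C_n$, fresh signals are needed each time $n$ doubles, and a weak coupling makes a signal arbitrarily expensive. We shall see that no lower bound on the couplings is needed. A group of operators can either nearly correct a member's response by itself, or else inform outsiders cheaply.

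For a nonsingular matrix $G$, let $\kappa(G)=\|DG^{-1}\|$, where $D$ is the diagonal matrix of the lengths of the columns of $G$. Thus $1\le\kappa(G)\le\|G\|\,\|G^{-1}\|$, and $\kappa(G)$ does not depend on the units of the levels. The letter $K$ denotes absolute constants. We begin with the case in which the Jacobian is known approximately.

**THEOREM 1.** *Let $G$ be nonsingular. There are a number $\eta\in(0,\frac12]$, depending only on $d$ and continuously on $\kappa(G)$, and a decentralized design, depending only on $G$ and $\sigma$, with the following property. Suppose that*

$$|M(x)-M(x')-G(x-x')|\le\eta\,|G(x-x')|\tag*{[4]}$$

*for all $x,x'\in R^d$, as is the case when $M(x)=G(x-\theta)$. Then $M$ has a unique zero $\theta$, $E|x_n-\theta|^2=O(1/n)$, and with probability 1, $x_n\to\theta$ and*

$$\limsup\frac{C_n}{\log n}\le K\sigma^2d^2\,\log d\,\log(d\kappa),\qquad \kappa=\kappa(G).\tag*{[5]}$$

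In practice $G$ will be unknown, and $M$ may be far from linear and have several zeros. The *dependence graph* of $M$ has an arrow from $j$ to $l$ if $M^l$ is not constant in the variable $x^j$.

**THEOREM 2.** *There are a decentralized design with levels in $[0,1]^d$, depending only on $d$ and $\sigma$, and a nonrandom set $\mathcal N$ containing $o(\log n)$ of the first $n$ stages, with the following property. Let $M$ be continuously differentiable on $[0,1]^d$, with a strongly connected dependence graph and at least one interior zero at which $M'$ is nonsingular. Then there is such a zero $\theta$ for which, with probability 1, $x_n\to\theta$ as $n\to\infty$ outside $\mathcal N$, and 5 holds with $\kappa=\kappa(M'(\theta))$. The cost in 5 includes the stages in $\mathcal N$.*

If $M^j$ is the marginal payoff of player $j$, and each payoff is concave in the player's own variable, then $\theta$ is a Nash equilibrium. Cooperating players can thus find an equilibrium of any such game at logarithmic cost, using only their own noisy marginal payoffs.

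The factor $d^2$ cannot be reduced, even when the matrix is known and orthogonal. Let $J$ be the cyclic shift, $(Jx)^l=x^{l-1}$ with indices modulo $d$.

**THEOREM 3.** *Let the errors be $N(0,\sigma^2I)$ and let $M(x)=B(x-\theta)$, where $\|B-J\|\le\beta<1$. For any decentralized design, possibly depending on $B$, and for Lebesgue almost every $\theta$, with probability 1*

$$\liminf\frac{C_n}{\log n}\ge\sigma^2d^2\left(\frac{1-\beta}{1+\beta\sqrt d}\right)^2 .\tag*{[6]}$$

In the worst case, then, decentralization multiplies the Lai-Robbins cost by $d$, up to the factor $K\log d\,\log(d\kappa)$. We do not know whether these logarithms are necessary. The bounds are asymptotic, and the design of Theorem 2 may take very long to settle.

Our last theorem shows that any interaction at all restores the conflict between estimation and control. If $B$ is nonsingular and not diagonal, we can choose $j$ so that $V^*>0$, where

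$$V=\sum_l(B^{-1})_{jl}^2,\qquad V^*=\sum_{l\ne j}(B^{-1})_{jl}^2 .$$

With pooled data, 2 estimates $\theta^j$ with variance $\sigma^2V/n$.

**THEOREM 4.** *Let the errors be $N(0,\sigma^2I)$ and let $M(x)=B(x-\theta)$, with $B$ and $j$ as above. Take any decentralized design and any estimates $T_n$ computed from $y_1^j,\dots,y_n^j$ and the random numbers. Both may depend on $B$. For almost every $\theta$ the following hold with probability 1.*

*(i) $\liminf C_n/\log n\ge\sigma^2\{d+V^*/(3V)\}$.*

*(ii) For every $c\geq 0$ such that $\limsup C_n/\log n\le(d+c)\sigma^2$,*

$$\liminf\frac{\sum_1^n(T_i-\theta^j)^2}{\log n}\ge\sigma^2\left\{V+\frac{V^*}{(\sqrt{1+c}+\sqrt c)^2}\right\}.\tag*{[7]}$$

By Fatou's lemma, the set of $\theta$ at which both $C_n=O(\log n)$ with probability 1 and $nE(T_n-\theta^j)^2\to\sigma^2V$ has measure zero. We show at the end that the function of $c$ in 7 is the best possible for a bound valid for all $B$.

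The proofs use two forms of the martingale strong law (16). First, if adapted variables are bounded in $L^{a}$ for some $a>1$, the sum of their first $T$ deviations from their conditional means is $o(T)$ with probability 1. Second, a martingale transform whose conditional variances have sum $s_n$ is $o(s_n)+O(1)$ with probability 1. By a change of scale we take $\sigma=1$.

The construction rests on a lemma of linear algebra. For $S\subset\{1,\dots,d\}$, let $F(S)$ be the span of the columns of $G$ indexed by $S$. In the linear case these are the changes of response that the group $S$ can produce. Receivers in the lemma accumulate signal energy, as in cooperative broadcasting (17), and the relay is stopped at random without bias, as in ref. 18. Put $\Lambda=200\{1+\log(200d)\}$.

**LEMMA.** *Let $G$ be nonsingular and fix $k$. There are sets $\{k\}=S_1\subset\dots\subset S_m$ with $m\le d$ and, for $s<m$, unit vectors $u_s\in F(S_s)$, numbers $\tau_s>0$, and nonincreasing numbers $p_s\in(0,1]$ such that*

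$$\sum_{i\le s}\tau_i(u_i^l)^2=1\qquad\text{for } l\in S_{s+1}\setminus S_s,\tag*{[8]}$$

$$\sum\tau_s\le200d^2,\qquad\sum p_s\tau_s\le\Lambda d.\tag*{[9]}$$

*Moreover, let $U$ be uniform on $(0,1)$ and let $\nu$ be the number of $s<m$ with $U\le p_s$. There is a vector $w=w(U)\in F(S_{\nu+1})$ such that*

$$|w|\le d,\qquad|Ew-e_k|^2\le\frac1{200d},\qquad E|w-Ew|^2\le\frac1{200}.\tag*{[10]}$$

*Proof.* Given $S_s$, let $v_s$ be the orthogonal projection of $e_k$ on $F(S_s)$, and put $\rho_s=|e_k-v_s|^2$. If $\rho_s\le1/(200d)$, stop and put $m=s$. This happens at the latest when $S_s$ contains every operator.

Otherwise consider the coordinate projection $\Pi:F(S_s)\to R^{S_s}$. Its adjoint sends $e_k$ to $v_s$, and $|v_s|^2=1-\rho_s$. Since $G$ is nonsingular, the two spaces have the same dimension, so $\Pi$ and its adjoint have the same least singular value. Hence some unit vector $u_s\in F(S_s)$ has $|\Pi u_s|^2\le1-\rho_s$, that is,

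$$\sum_{l\notin S_s}(u_s^l)^2\ge\rho_s.\tag*{[11]}$$

Let $\tau_s$ be the least positive number for which $\sum_{i\le s}\tau_i(u_i^l)^2=1$ for some $l\notin S_s$. Adjoin all such $l$ to form $S_{s+1}$. This gives 8.

No operator accumulates more than 1 before being adjoined, so 11 gives $\sum\tau_s\rho_s\le d$. With $p_s=\min(1,\Lambda\rho_s)$, both parts of 9 follow.

Now put

$$w=v_1+\sum_{s\le\nu}(v_{s+1}-v_s)/p_s .$$

Then $Ew=v_m$. The vectors $v_1,v_2-v_1,\dots$ are orthogonal and $1/p_s\le d$, so $|w|\le d$. Finally,

$$E|w-v_m|^2=\sum_{s<m}(\rho_s-\rho_{s+1})\Big(\frac1{p_s}-1\Big)\le\frac1\Lambda\sum_{s<m}\frac{\rho_s-\rho_{s+1}}{\rho_s}.$$

In the last sum the final term is at most 1, and each earlier term is at most $\log(\rho_s/\rho_{s+1})$. The sum is therefore at most $1+\log(200d)$. ∎

*Proof of Theorem 1.* Rescale the levels so that the columns of $G$ have length 1. Then $\|G\|\le\sqrt d$ and $\|G^{-1}\|=\kappa$. Put

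$$\Gamma=30d^{3/2}\kappa,\qquad\delta=\frac1{100d^3\kappa},\qquad\eta=\frac{\delta}{30d(4\Gamma)^d},\qquad A^2=K_0\log(d\kappa),$$

where the absolute constant $K_0$ is chosen below. By 4 and the contraction principle, $M$ has a unique zero $\theta$, and

$$\tfrac12|G(x-\theta)|\le|M(x)|\le\tfrac32|G(x-\theta)|.\tag*{[12]}$$

*The design.* Epoch $t=1,2,\dots$ consists of one block of $N_t=4d^22^t$ stages, followed by $4d^2$ short blocks of $2^t$ stages each. Except when signaling, the operators hold a base level $b=b_t$, with $b_1=0$. Write $r_t=N_t^{1/2}M(b_t)$. In each epoch, fresh independent uniform numbers $U_1,\dots,U_d$ determine $\nu_k$ and $w_k$ by the Lemma, for $k=1,\dots,d$. Let $W$ be the matrix with columns $w_k$.

After the first block, operator $k$ multiplies its mean response by $N_t^{1/2}$ and rounds to the nearest integer $q^k$. It writes $q^k$ as the sum of two parts whose signs are not opposite. One part lies in the alphabet $\{-d,\dots,d\}$, of spacing $h=1$. The other lies in the alphabet of all multiples of $d$, of spacing $h=d$. Each of these $2d$ parts is relayed separately and is allotted $d$ pairs of short blocks.

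A part $a$ belonging to operator $k$ is relayed in steps $s=1,\dots,\nu_k$, using the sets and vectors of the Lemma for that $k$. Before step $s$, each $j\in S_s$ holds a copy $a_j$, with $a_k=a$. In the first block of the $s$th pair, each $j\in S_s$ displaces its level by

$$2^{-t/2}A\,\tau_s^{1/2}\,a_j\,(G^{-1}u_s)^j .$$

Note that $G^{-1}u_s$ vanishes outside $S_s$. In the second block everyone holds $b$. Let $D_s$ be $2^{t/2}$ times the mean response in the first block minus that in the second. Each $l\in S_{s+1}\setminus S_s$ takes as its copy $a_l$ the point of the alphabet nearest to

$$A^{-1}\sum_{i\le s}\tau_i^{1/2}u_i^lD_i^l .\tag*{[13]}$$

At the end of the epoch, let $q_{kj}$ be the sum of operator $j$'s copies of the two parts of $q^k$. Operator $j$ sets

$$b_{t+1}^j=b_t^j-N_t^{-1/2}\sum_kq_{kj}\,(G^{-1}w_k)^j .\tag*{[14]}$$

If $j$ holds no copies from $k$, then $(G^{-1}w_k)^j=0$ and that term is omitted. The design is therefore decentralized.

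*Errors of transmission.* In one relay, let $\Delta_s=\max_{j\in S_s}|a_j-a|$. By 4,

$$D_s=A\tau_s^{1/2}(au_s+g_s)+\zeta_s,\qquad|g_s|\le\eta|a|+2\sqrt d\,\kappa\Delta_s,\tag*{[15]}$$

where $\zeta_s$ is the contribution of the errors in the $s$th pair of blocks. For $l\in S_{s+1}\setminus S_s$ and $s<m$, put $\xi_l=\sum_{i\le s}\tau_i^{1/2}u_i^l\zeta_i^l$, whether or not step $s$ is performed. By 8, $\xi_l$ has variance at most 2. Put

$$\Xi=\max_l|\xi_l|/A,\qquad z=15d\eta|a|+\Xi .$$

By 8, 9, and the Schwarz inequality, $\sum_{i\le s}\tau_i|u_i^l|\le15d$. Hence 13 differs from $a$ by at most $z+\Gamma\Delta_s$.

It follows that all copies are correct if $z<h/2$. In any case $\Delta_1=0$ and $\Delta_{s+1}\le2(z+\Gamma\Delta_s)$, so that $\Delta_s\le(4\Gamma)^dz$. For the bounded alphabet we also have $\Delta_s\le2d$. For either alphabet, therefore,

$$\Delta_s\le(4\Gamma)^h\,z\,1\{z\ge h/2\}\le(4\Gamma)^h\big(30d\eta|a|+2\Xi\,1\{\Xi\ge h/4\}\big).$$

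The second inequality follows by considering which of the two terms of $z$ is larger.

Let $\omega_t$ be the maximum of $2(4\Gamma)^h\Xi\,1\{\Xi\ge h/4\}$ over the $2d$ relays. It depends only on the errors of epoch $t$. The largest error $\Delta$ in any copy made during the epoch satisfies

$$\Delta\le\delta|q|+\omega_t .\tag*{[16]}$$

As $t\to\infty$, each $\xi_l$ is asymptotically normal and its square is uniformly integrable. A centered normal variable $\xi$ of variance at most 2 has $E\xi^2e^{\xi^2/8}\le6$. Hence

$$\limsup_tE\omega_t^2\le\frac{24d^2}{A^2}\sum_{h\in\{1,d\}}(4\Gamma)^{2h}e^{-A^2h^2/128}.$$

Since $d\kappa\ge2$, the numbers $24d^2$, $4\Gamma$, and $1/\delta$ are bounded by fixed powers of $d\kappa$. We can thus choose the absolute constant $K_0$ so that

$$E\omega_t^2\le\delta^2\quad\text{for all large }t.\tag*{[17]}$$

*Contraction.* The columns of $W$ are independent of one another and of $q$. By 10,

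$$E(|q-Wq|^2\mid q)=\Big|\sum_kq^k(e_k-Ew_k)\Big|^2+\sum_k(q^k)^2E|w_k-Ew_k|^2\le\frac{|q|^2}{100}.\tag*{[18]}$$

By 14, $N_t^{1/2}G(b_t-b_{t+1})=Wq+g$, where $|g|\le2d^{5/2}\kappa\Delta$. Also $\|W\|\le d^{3/2}$. Therefore 4 and 16 give

$$|r_{t+1}|/\sqrt2\le|r_t-q|+|q-Wq|+0.04\,|q|+\omega_t/\delta .\tag*{[19]}$$

Let $E_t$ denote expectation given the errors and random numbers of the earlier epochs. Then $(E_t|r_t-q|^2)^{1/2}\le\frac32\sqrt d$. From 17–19 and Minkowski's inequality, for large $t$,

$$E_t|r_{t+1}|^2\le2\big(0.14\,|r_t|+2.8\sqrt d\big)^2\le\tfrac12|r_t|^2+32d .\tag*{[20]}$$

We also need a moment above the second. By 18, $E(|q-Wq|^p\mid q)\le(2d^{3/2})^{p-2}|q|^p/100$, which is at most $(|q|/5)^p$ for $p>2$ sufficiently near 2. For such $p$, the Marcinkiewicz-Zygmund inequality shows that $r_t-q$ and $\omega_t$ are bounded in $L^p$. Since $0.24\sqrt2<1$, it follows from 19 that $r_t$, and hence $q$, is bounded in $L^p$.

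*Cost.* Let $Y_k=\sum_{s\le\nu_k}\tau_s$ for the relays of operator $k$. By 9, $EY_k\le\Lambda d$ and $Y_k\le200d^2$. At every stage, $|M(x)|^2\le2|M(b)|^2+2|M(x)-M(b)|^2$. In a signaling block, 15 gives

$$2^t|M(x)-M(b)|^2=A^2\tau_s|au_s+g_s|^2\le8A^2\tau_s(a^2+d\kappa^2\Delta^2).$$

The squares of the two parts of $q^k$ have sum at most $(q^k)^2$. By 16, the cost $c_t$ of epoch $t$ therefore satisfies

$$c_t\le4|r_t|^2+16A^2\Big\{\sum_kY_k(q^k)^2+(|q|+\omega_t/\delta)^2\Big\}.$$

The $Y_k$ are independent of $q$, so for large $t$

$$E_tc_t\le KA^2\Lambda d\,(|r_t|^2+d).\tag*{[21]}$$

Both $|r_t|^2$ and $c_t$ are bounded in $L^{p/2}$. The strong law and 20 give $\sum_1^T|r_t|^2\le64dT+o(T)$. The strong law and 21 then give $\sum_1^Tc_t\le KA^2\Lambda d^2T+o(T)$. Stage $n$ lies in an epoch $t\le1+\log_2n$, and 5 follows.

Finally, throughout epoch $t$, $|x_n-\theta|$ is at most a constant times $2^{-t/2}(|r_t|+|q|+\omega_t)$. The whole argument applies equally if the design is started at an epoch $t_0$ from a base level $b$. For all large $t_0$ and all $t\ge t_0$, 12 and 20 then yield

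$$E\sup\{|x_n-\theta|^2:n\text{ in epoch }t\text{ or later}\}\le K_G\big(2^{t_0-t}|b-\theta|^2+2^{-t}\big),\tag*{[22]}$$

where $K_G$ depends only on $G$. After adjusting $K_G$, this holds in the original units as well. The remaining assertions follow. ∎

*Proof of Theorem 2.* The operators will find a region to which Theorem 1 applies, by the method of identification by enumeration (19).

A *candidate* consists of a rational nonsingular matrix $G$ and a cube $X\subset[0,1]^d$ with rational center $a$ and rational half-width $\rho>0$. Let $X_0$ be the concentric cube of half-width $\rho_0=\rho\min\{1,(64dK_G)^{-1/2}\}$. Call the candidate *valid* if 4 holds for $x,x'\in X$, with the $\eta$ belonging to $G$, and

$$|M(a)|\le\rho_0/(4\|G^{-1}\|).\tag*{[23]}$$

Valid candidates exist. Take $G$ near the Jacobian at a nondegenerate interior zero, then take $\rho$ small, and then take $a$ near that zero. Enumerate all candidates in advance.

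For a valid candidate, $g\mapsto M(G^{-1}g)-g$ has Lipschitz constant $\eta$ on the convex set $GX$. Composing it with the nearest-point projection on $GX$ extends $M$ from $X$ to a function $\tilde M$ that satisfies 4 on $R^d$. By 12 and 23, the zero $\theta$ of $\tilde M$ lies within $\rho_0/2$ of $a$, so it is an interior zero of $M$. Also $\|M'(\theta)G^{-1}-I\|\le\frac12$. Hence $M'(\theta)$ is nonsingular and $\kappa(G)\le3\kappa(M'(\theta))$.

*Agreement on a candidate.* Let $z_1,z_2,\dots$ be the rational points of $[0,1]^d$. The operators hold sessions $s=1,2,\dots$, each made up of a nonrandom number of blocks. Choose the block length so large that, by Chebyshev's inequality, with probability at least $1-s^{-2}$ every coordinate of every block mean of the errors in session $s$ is at most $1/(2s)$ in absolute value. With probability 1 this holds in all late sessions.

Session $s$ begins with one block at each of $z_1,\dots,z_s$. Each operator tabulates its mean responses, rounded to multiples of $1/s$ and truncated to $[-s,s]$. In all late sessions the entries are accurate to within $1/s$.

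Then come $d-1$ rounds. In each round, every operator in turn transmits all the tables it holds, as a binary string of fixed length. To send one bit, operator $j$ uses one block for each pair $z_i,z_{i'}$, $i<i'\le s$, that differs only in coordinate $j$. The others hold the common coordinates, while $j$ selects $z_i$ for 0 and $z_{i'}$ for 1. Operator $l$ uses the first such pair for which its own two entries differ by more than $4/s$, and decodes according to the nearer entry. If there is no such pair, it ignores $j$.

In late sessions every decoded bit is correct. By continuity, every arrow of the dependence graph eventually has a usable pair. Strong connectivity then ensures that all operators hold all the tables.

Each operator now adopts the first candidate for which no instance of 4 on $X$, or of 23, involving only $z_1,\dots,z_s$ fails by more than $2\sqrt d/s$ when the tables replace $M$. If this rule cannot be applied, it adopts the first candidate in the list. Accurate tables never reject a valid candidate. By continuity, they eventually reject any given invalid one. Thus, with probability 1, all operators eventually adopt the first valid candidate in every session.

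*The design.* Insert session $s$ before epoch $t_s$. Let the $t_s$ grow so fast that $t_{s+1}-t_s\to\infty$ and the set $\mathcal N$ of session stages contains $o(\log n)$ of the first $n$ stages. Since $M$ is bounded, the sessions cost $o(\log n)$.

In the epochs, each operator follows Theorem 1 for its current $G$. The timetable does not depend on $G$, so the operators stay synchronized even when they disagree. There are two safeguards. Each operator truncates the levels it uses to its side of $X$, and after each session it truncates its base level to its side of $X_0$.

For each $s_0$, consider the process in which the first valid candidate is imposed from session $s_0$ on. With probability 1 the actual process coincides with one of these, so it suffices to treat one of them.

For $s\ge s_0$, define the $s$th *free* process as follows. It starts after session $s$ from the current base level $b\in X_0$, and it runs with $\tilde M$, without safeguards, on the same errors and random numbers. Let $\Omega_s$ be the event that it never leaves $X$ and that its base level lies in $X_0$ at every later session. Since $|b-\theta|^2\le4d\rho_0^2$, 22 bounds the conditional probability that $\Omega_s$ fails, given the history through session $s$, by

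$$\frac{4K_G}{\rho^2}\big(4d\rho_0^2+2^{-t_s}\big)+\frac{4K_G}{\rho_0^2}\big(4d\rho_0^2\,2^{t_s-t_{s+1}}+2^{-t_{s+1}}\big)\le\frac14+o(1).$$

By Lévy's zero-one law, some $\Omega_s$ occurs with probability 1. On $\Omega_s$ the safeguards never act again, and the process agrees with the free one in all later epochs. Theorem 1 applies to each free process, and the proof is complete. ∎

The converses use a change of measure to obtain bounds for almost every parameter, in the manner of Rissanen (20). In the first we cut the cycle, an idea related to the acyclic bound in index coding (21).

*Proof of Theorem 3.* Let $\theta$ be $N(0,I)$, independent of everything else, and let $P$ be the joint law of $\theta$, the random numbers, and the data. By Fubini's theorem it suffices to prove 6 with $P$-probability 1.

Let $J_j$ be $J$ with row $j$ replaced by zeros. Let $R_j$ be the joint law when the same design is run on the responses $y_i=J_j(x_i-\theta)+\epsilon_i$. Order the operators as $j,j+1,\dots,j-1$. Under $R_j$ the first of them sees pure noise. By induction, the levels of operator $l$ are functions of the errors, the random numbers, and those $\theta^k$ for which $k$ strictly precedes $l$. Integrating out the coordinates of $\theta$ in reverse order, we obtain

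$$R_j\Big(\max_l|\bar x_n^l-\theta^l|\le u\Big)\le u^d\qquad(u>0).\tag*{[24]}$$

Put $Q_{nj}=\sum_1^n|(B-J_j)(x_i-\theta)|^2$. Under $P$, the log likelihood ratio of $P$ to $R_j$ at stage $n$ is

$$L_{nj}=\tfrac12Q_{nj}+\sum_1^n\epsilon_i\cdot(B-J_j)(x_i-\theta)=\big(\tfrac12+o(1)\big)Q_{nj}+O(1).$$

For any $\gamma>0$, 24 gives

$$P\Big(|\bar x_n-\theta|\le n^{-1/2}\log n,\ \ L_{nj}\le(\tfrac d2-\gamma)\log n\Big)\le n^{-\gamma}(\log n)^d .$$

This is summable along the powers of 2. Hence, with probability 1, each large power $n$ of 2 satisfies one of two alternatives. Either $\sum_1^n|x_i-\theta|^2\ge n|\bar x_n-\theta|^2>\log^2n$, or $Q_{nj}\ge(d-3\gamma)\log n$ for every $j$.

For any vector $v$ we have $|Bv|\ge(1-\beta)|v|$ and

$$\sum_j|(B-J_j)v|^2\le\sum_j\big(|(Jv)^j|+\beta|v|\big)^2\le(1+\beta\sqrt d)^2|v|^2 .$$

Under either alternative, therefore, for large $n$,

$$C_n\ge\left(\frac{1-\beta}{1+\beta\sqrt d}\right)^2d\,(d-3\gamma)\log n .$$

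Since $C_n$ is nondecreasing and $\gamma$ is arbitrary, 6 follows. ∎

*Proof of Theorem 4.* Let $\alpha=B\theta$ be $N(0,I)$, and again work under the joint law $P$. Let $\mathcal F_n$ be generated by the random numbers and $y_1,\dots,y_n$. The posterior mean of $\alpha$ is

$$\hat\alpha_n=\frac1{n+1}\sum_1^n(Bx_i-y_i)=\alpha-\frac{\alpha+n\bar\epsilon_n}{n+1}.\tag*{[25]}$$

Put $\mu_i=Bx_i-\hat\alpha_{i-1}$. Given $\mathcal F_{i-1}$, $y_i$ is $N(\mu_i,(1+1/i)I)$ and $\hat\alpha_i-\hat\alpha_{i-1}$ is $N(0,I/\{i(i+1)\})$. Define

$$X_n=\sum_1^n|\mu_i|^2,\qquad H_n=\frac1{V^*}\sum_1^n\{T_i-(B^{-1}\hat\alpha_i)^j\}^2 .$$

We first show that, with probability 1,

$$C_n\sim X_n+d\log n,\qquad\sum_1^n(T_i-\theta^j)^2\sim V^*H_n+V\log n .\tag*{[26]}$$

Let $\phi_i$ be $\mathcal F_{i-1}$-measurable vectors and let $\Phi_n=\sum_1^n|\phi_i|^2$. Summation by parts gives

$$\sum_1^n\phi_i\cdot(\alpha-\hat\alpha_{i-1})=n\bar\phi_n\cdot(\alpha-\hat\alpha_n)+\sum_1^n i\bar\phi_i\cdot(\hat\alpha_i-\hat\alpha_{i-1}).$$

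The first term on the right is $O\{(\Phi_n\log\log n)^{1/2}\}$, by the law of the iterated logarithm. The second is a martingale transform. Its conditional variances have sum at most $\sum_1^n|\bar\phi_i|^2\le4\Phi_n$, by Hardy's inequality. The left side is therefore $o(\Phi_n+\log n)$.

Now write $M(x_i)=\mu_i+(\hat\alpha_{i-1}-\alpha)$, and split $T_i-\theta^j$ in the same way at $(B^{-1}\hat\alpha_i)^j$. The bound just obtained disposes of the cross terms, and 26 follows from 3 and 25.

Next let $R$ be the law under which the $y_i$ are independent $N(0,(1+1/i)I)$ vectors, independent of the random numbers. The log likelihood ratio $L_n$ of $P$ to $R$ on $\mathcal F_n$ satisfies, with $P$-probability 1,

$$2L_n=\sum_1^n\frac i{i+1}\{|\mu_i|^2+2\mu_i\cdot(y_i-\mu_i)\}\le(1+o(1))X_n+O(1).\tag*{[27]}$$

By 25 we can write $H_n=\sum_1^n(Z_i-\hat Z_i)^2$, where

$$Z_i=\frac{i}{(i+1)\sqrt{V^*}}\sum_{l\ne j}(B^{-1})_{jl}\,\bar y_i^l$$

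and $\hat Z_i$ depends only on the random numbers and the responses of operator $j$. This is where decentralization enters: under $R$, the sequences $Z$ and $\hat Z$ are independent.

Let $\Sigma_n$ be the covariance matrix of $Z_1,\dots,Z_n$ under $R$. Fix $\gamma>0$ and put $\lambda=\gamma(1+\gamma)$. Conditioning on $\hat Z$ and evaluating a Gaussian integral, we get

$$E_P\,e^{-L_n-\lambda H_n/2}=E_R\,e^{-\lambda H_n/2}\le\det(I+\lambda\Sigma_n)^{-1/2}.\tag*{[28]}$$

To find the determinant, imagine observing each $\lambda^{1/2}Z_i$ with an independent standard normal error. Let $\psi_i$ be the conditional variance of the random walk $(i+1)Z_i$ given the earlier observations. Then

$$\det(I+\lambda\Sigma_n)=\prod_1^n\Big\{1+\frac{\lambda\psi_i}{(i+1)^2}\Big\},\qquad\psi_{i+1}=\frac{\psi_i}{1+\lambda\psi_i/(i+1)^2}+1+\frac1{i+1},$$

with $\psi_1=2$. The ratios $\pi_i=\psi_i/i$ lie in $[0,2]$ and satisfy

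$$(i+1)(\pi_{i+1}-\pi_i)=1-\pi_i-\lambda\pi_i^2+O(1/i)=-(\pi_i-\pi)\{1+\lambda(\pi_i+\pi)\}+O(1/i),$$

where $\pi=1/(1+\gamma)$. Hence $\pi_i\to\pi$ and $\log\det(I+\lambda\Sigma_n)\sim\gamma\log n$.

Apply Markov's inequality and the Borel-Cantelli lemma to 28 along the powers of 2. Using 27 and the monotonicity of $X_n$ and $H_n$, we find that with probability 1

$$\liminf\frac{X_n+\gamma(1+\gamma)H_n}{\log n}\ge\gamma .\tag*{[29]}$$

This holds for all rational $\gamma>0$ simultaneously, and hence for all $\gamma>0$.

Under the hypothesis of (ii), 26 gives $\limsup X_n/\log n\le c$. Therefore

$$\liminf\frac{H_n}{\log n}\ge\sup_{\gamma>0}\frac{\gamma-c}{\gamma(1+\gamma)}=\frac1{(\sqrt{1+c}+\sqrt c)^2},$$

and 7 follows from 26.

For (i), take $T_i=x_{i+1}^j$. Then $T_i-(B^{-1}\hat\alpha_i)^j=(B^{-1}\mu_{i+1})^j$, so $V^*H_n\le VX_{n+1}$. With $\gamma=(V^*/V)^{1/2}\le1$, 29 gives $\liminf X_n/\log n\ge\gamma^2/(1+2\gamma)\ge\gamma^2/3$. Now apply 26. ∎

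It remains to show that 7 is sharp. Keep $\sigma=1$, fix $l\ne j$, and let $B$ be the identity matrix with the additional entry $B_{jl}=\beta\neq0$. Then $V=1+\beta^2$ and $V^*=\beta^2$. Let operator $l$ use the recursion $x_{n+1}^l=x_n^l-ay_n^l/n$ with $a>1$, and let the others use it with $a=1$. Put $c=(a-1)^2/(2a-1)$, so that $2a-1=(\sqrt{1+c}+\sqrt c)^2$.

By ref. 2, $\sum_1^n(x_i^l-\theta^l)^2/\log n\to a^2/(2a-1)=1+c$ with probability 1. Operator $j$ has the estimate

$$T_n=x_{n+1}^j=\theta^j-\bar\epsilon_n^j-\beta(\bar x_n^l-\theta^l).$$

From 3 and Hardy's inequality, $\limsup C_n/\log n\le d+c+O(|\beta|)$ as $\beta\to0$.

When $i/n\to u\in(0,1)$, the coefficient of $\epsilon_i^l$ in $n(\bar x_n^l-\theta^l)$ tends boundedly to $-a(1-u^{a-1})/(a-1)$. The square of this function has integral $1+1/(2a-1)$ over $(0,1)$. Hence

$$nE(T_n-\theta^j)^2\to V+\frac{V^*}{(\sqrt{1+c}+\sqrt c)^2}.$$

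By Fatou's lemma, on letting $\beta\to0$, the coefficient of $V^*$ in 7 cannot be replaced by any larger continuous function of $c$.

---

1. Lai, T. L. & Robbins, H. (1978) *Proc. Natl. Acad. Sci. USA* **75**, 586–587.
2. Lai, T. L. & Robbins, H. (1979) *Ann. Statist.* **7**, 1196–1221.
3. Wei, C. Z. (1987) *Ann. Statist.* **15**, 1115–1130.
4. Robbins, H. & Monro, S. (1951) *Ann. Math. Statist.* **22**, 400–407.
5. Polyak, B. T. & Juditsky, A. B. (1992) *SIAM J. Control Optim.* **30**, 838–855.
6. Mertikopoulos, P. & Zhou, Z. (2019) *Math. Program.* **173**, 465–507.
7. Jordan, M. I., Lin, T. & Zhou, Z. (2023) arXiv:2310.14085.
8. Yoon, T. & Loizou, N. (2026) arXiv:2609.36033.
9. Saari, D. G. & Simon, C. P. (1978) *Econometrica* **46**, 1097–1125.
10. Hart, S. & Mas-Colell, A. (2003) *Am. Econ. Rev.* **93**, 1830–1836.
11. Foster, D. P. & Young, H. P. (2006) *Theor. Econ.* **1**, 341–367.
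12. Wang, S.-H. & Davison, E. J. (1973) *IEEE Trans. Autom. Control* **18**, 473–478.
13. Witsenhausen, H. S. (1968) *SIAM J. Control* **6**, 131–147.
14. Hart, S. & Mansour, Y. (2010) *Games Econ. Behav.* **69**, 107–126.
15. Boursier, E. & Perchet, V. (2019) *Adv. Neural Inf. Process. Syst.* **32**.
16. Hall, P. & Heyde, C. C. (1980) *Martingale Limit Theory and Its Application* (Academic, New York), Chap. 2.
17. Marić, I. & Yates, R. D. (2004) *IEEE J. Sel. Areas Commun.* **22**, 1080–1088.
18. Rhee, C.-H. & Glynn, P. W. (2015) *Oper. Res.* **63**, 1026–1043.
19. Gold, E. M. (1967) *Inf. Control* **10**, 447–474.
20. Rissanen, J. (1984) *IEEE Trans. Inf. Theory* **30**, 629–636.
21. Bar-Yossef, Z., Birk, Y., Jayram, T. S. & Kol, T. (2011) *IEEE Trans. Inf. Theory* **57**, 1479–1494.
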